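# Expediting Federated Learning on Non-IID Data with Near-Optimal Communication for Each Heterogeneity Profile

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tan, Zhao, Li, and Xu proposed FedGSNR, in which each client's amount of local training depends on its gradient. For $L$-smooth, $\gamma$-strongly convex losses, their convergence theorem states an $O(1/\sqrt T)$ rate governed by the second moment of the gradients at the optimum. We prove a stronger guarantee, under the same assumptions, for a new allocation rule. Let $\kappa=L/\gamma$, and let client $k$ have weight $p_k$ and gradient norm $\zeta_k$ at the optimum. Without knowing the $\zeta_k$, our algorithm reaches error $\varepsilon$ in $\tilde O\big((1+\kappa\sum_k p_k\min\{1,\zeta_k/\sqrt{L\varepsilon}\})^{1/2}\big)$ communication rounds. Heterogeneity thus enters only through a clipped first moment. The bound never exceeds the accelerated rate $\tilde O(\sqrt\kappa)$, and it can be polynomially smaller than any possible guarantee based on the second moment. We extend it to sampled data, with linear speedup in sample complexity. We also prove a nearly matching lower bound for randomized algorithms, for each profile $(\zeta_k)$ satisfying a mild balance condition. Finally, we show that the original theorem fails as stated.**

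***Index Terms*—Federated learning, non-iid data, local updates, communication complexity, lower bounds.**

## I. Introduction

Federated learning (FL) [2] trains one model on data held by many clients. Local updates save communication, but on non-iid data they pull the clients toward different optima. Since some clients disagree with the global objective much more than others, it is natural to give them different amounts of local training.

Tan et al. [1] pursue this idea with FedGSNR, which allocates local steps by a gradient signal to noise ratio. Their Theorem 2 states that, for a small enough learning rate $\eta$,

$$\mathbb E[F(\hat w_T)-F(w^*)]\le \frac{8\|w_0-w^*\|^2}{3\eta T}+\frac{80\eta^2E_{const}^2BL}{3\gamma}\sigma_{opt}^2+\frac{32\eta}{3}\sigma_{opt}^2. \tag{1}$$

Here $\hat w_T$ is the averaged iterate, $E_{const}$ is the base number of local steps, $B$ is the batch size, and $\sigma_{opt}^2$ is the second moment of the gradients at the optimum. This bound shows no benefit from the allocation. Moreover, a few unusual clients can make $\sigma_{opt}^2$ arbitrarily large.

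We ask how many rounds are needed for a given *heterogeneity profile*, that is, a given list of client gradient norms at the optimum. Our method lets each client move a distance that grows logarithmically with its gradient, up to a cap. Clients that agree with the global optimum then present little curvature to the server, and no client presents more than $L$. The server accelerates at the rate allowed by the average curvature.

Our contributions are as follows:

- We propose FedCLU (clipped logarithmic updates), which needs no control variates and no knowledge of the profile.
- We replace (1) by a guarantee that depends on a clipped first moment of the profile (Theorem 1). Table I compares it with earlier bounds.
- We prove a lower bound for each balanced profile (Theorem 2). Without sampling noise, it determines the round complexity up to logarithmic factors.
- We give a three-client counterexample to (1) (Proposition 1), which explains why we change the algorithm.

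**TABLE I.** Rounds to reach error $\varepsilon$ without sampling noise. $\tilde O$ hides logarithmic factors.

| Method | Rounds |
|---|---|
| FedGSNR, as stated in [1], with $\sqrt T$ steps per round | $O(1/\varepsilon)$ for a fixed problem |
| Local SGD [4] | $\tilde O(\kappa+\kappa\sigma_{opt}/\sqrt{L\varepsilon})$ |
| Accelerated minibatch SGD [5], ProxSkip [6] | $\tilde O(\sqrt\kappa)$ |
| FedCLU | $\tilde O\Big(\sqrt{1+\kappa\sum_kp_k\min\{1,\zeta_k/\sqrt{L\varepsilon}\}}\Big)$ |

Section II reviews related work and Section III fixes the setting. Section IV studies the local update, and Section V gives the algorithm. Section VI proves convergence. Section VII treats optimality and the counterexample, and Section VIII concludes.

## II. Related Work

The analysis in [1] follows Khaled et al. [3], and Koloskova et al. [4] give sharper bounds for Local SGD. Accelerated minibatch SGD [5] and ProxSkip [6] need $\tilde O(\sqrt\kappa)$ rounds, which is optimal when heterogeneity is unrestricted [7].

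### A. Measures of Heterogeneity

Woodworth et al. [5] prove a lower bound in terms of the root-mean-square gradient $\zeta_*$ at the optimum, and ask whether better methods exist for moderate heterogeneity. Their noiseless strongly convex bound says nothing once $\varepsilon$ exceeds the order of $\gamma\zeta_*^2/L^2$. Without strong convexity, a small $\zeta_*$ does not help at all [8]. Faster rates are known under uniformly similar gradients [9] or similar Hessians [10], [11]. We assume neither.

### B. Proximal Local Updates

FedProx [12] uses a quadratic penalty and can be viewed as descent on Moreau envelopes [13]. Charles and Konečný [14] identified the resulting trade-off between bias and conditioning. The two closest works are recent. Wang [15] finds this trade-off exactly for a spectral filter shared by all clients, in terms of $\zeta_*$, and leaves client-dependent filters and round complexity aside. Novoselov et al. [16] accelerate on empirical Moreau envelopes under interpolation, where all gradients vanish at the optimum. To our knowledge, no earlier upper or lower bound involves the clipped profile.

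### C. Techniques

Several of our tools are borrowed. Accelerating a smoothed objective is due to Nesterov [17], and the smoothing parameter is decreased during the run in [18]. Exponential kernels appear in [19], [20]. Curvature bounded by the gradient or by the optimality gap is studied in [21]–[23]. Lemma 5 is the usual accelerated recursion [24], and Lemma 9 is a replace-one stability argument [25]. The lower bound builds on the split chain of [7], random rotations [26], and rare informative samples as in [16]. Our addition there is to share the chain's gradient among the clients according to the clipped profile.

## III. Preliminary

### A. Problem Setting

There are $K$ clients with weights $p_k>0$ summing to one. The objective is

$$F(w)=\sum_kp_kF_k(w),\qquad F_k(w)=\mathbb E_{\xi|C_k}F(w,\xi).$$

Its minimizer is $w^*$, and $\|w_0-w^*\|\le D$. All clients take part in every round. The following are Assumptions 3–5 of [1].

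*Assumption 1:* Every $F(\cdot,\xi)$ is $L$-smooth and $\gamma$-strongly convex.

*Assumption 2:* $\sigma_{opt}^2:=\sum_kp_k\mathbb E_{\xi|C_k}\|\nabla F(w^*,\xi)\|^2<\infty$.

Each client draws $B$ independent samples once. Let $f_k$ be their average loss, and let $f=\sum_kp_kf_k$. We call the problem *noiseless* if $f_k=F_k$, as when clients use their whole datasets. Let $\sigma_k^2$ be the variance of $\nabla F(w^*,\xi)$ on client $k$, and put

$$\zeta_k=\mathbb E\|\nabla f_k(w^*)\|,\qquad \nu=\frac{\mathbb E\|\nabla f(w^*)\|^2}{\gamma}=\frac{\sum_kp_k^2\sigma_k^2}{\gamma B}.$$

Note that $\zeta_k\le\|\nabla F_k(w^*)\|+\sigma_k/\sqrt B$. For a target $0<\varepsilon\le LD^2$, define the *effective condition number*

$$\kappa_\varepsilon=1+\kappa\sum_kp_k\min\Big\{1,\frac{\zeta_k}{\sqrt{L\varepsilon}}\Big\}+\frac{\kappa\nu}{\varepsilon}. \tag{2}$$

Throughout,

$$\ell=1+\ln\kappa,\qquad r=\sqrt{\varepsilon/L},\qquad \rho_{\min}=r/\ell,\qquad \mu=\gamma/4.$$

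### B. Facts From Convex Analysis

If $h\ge0$ is $L$-smooth, a gradient step gives the first inequality below. Smoothness and Young's inequality then give the second:

$$\|\nabla h(z)\|^2\le2Lh(z),\qquad h(x)\le2h(z)+L\|x-z\|^2. \tag{3}$$

We also use standard facts on the convex conjugate $h^*$ [27]. A closed convex $h$ is $\lambda$-strongly convex exactly when $h^*$ is $1/\lambda$-smooth. The subdifferentials of $h$ and $h^*$ are inverse to each other. The conjugate of an infimal convolution is the sum of the conjugates.

## IV. Logarithmic Local Updates Lead to a Smaller Condition Number

### A. The Local Problem

For a scale $\rho>0$, define the $\gamma$-strongly convex penalty

$$\varphi_\rho(d)=\begin{cases}\gamma\rho^2\big(e^{\|d\|/\rho}-1-\|d\|/\rho\big),&\|d\|\le\ell\rho,\\+\infty,&\text{otherwise.}\end{cases}$$

Inverting its radial derivative gives

$$\varphi_\rho^*(y)=\int_0^{\|y\|}s_\rho(t)\,dt,\qquad s_\rho(t)=\rho\min\Big\{\ln\Big(1+\frac t{\gamma\rho}\Big),\ \ell\Big\}.$$

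Given a global model $x$, client $k$ considers

$$\psi_k^\rho(x)=\min_z\{f_k(z)+\varphi_\rho(x-z)\}. \tag{4}$$

Let $z_k(x)$ be the minimizer and $y_k(x)=\nabla f_k(z_k(x))$. The conjugate of $\psi_k^\rho$ is $f_k^*+\varphi_\rho^*$. Hence $\psi_k^\rho$ is $L$-smooth and $2\mu$-strongly convex, and

$$\nabla\psi_k^\rho(x)=y_k(x),\qquad x=\nabla f_k^*(y_k(x))+\nabla\varphi_\rho^*(y_k(x)). \tag{5}$$

Thus a client whose final gradient has norm $t$ moves a distance $s_\rho(t)$. Its effective step length $s_\rho(t)/t$ decreases in $t$, and plays the role of the step count in FedGSNR. Define

$$m_k(x)=\min\{L,\ \gamma+\|y_k(x)\|/\rho\},\qquad m(x)=\sum_kp_km_k(x).$$

*Lemma 1 (Local Curvature):* If $\|x'-x\|\le\rho/2$, then

$$\|y_k(x')-y_k(x)\|\le2m_k(x)\|x'-x\|.$$

Consequently, $m_k(x')\le2m_k(x)$ and

$$\psi_k^\rho(x')\le\psi_k^\rho(x)+\langle y_k(x),x'-x\rangle+m_k(x)\|x'-x\|^2.$$

*Proof:* Write $y=y_k(x)$, $y'=y_k(x')$, and $c=m_k(x)$. If $c\ge L/2$, the first claim follows from $L$-smoothness.

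Otherwise $c=\gamma+\|y\|/\rho$. For $t\le\|y\|+c\rho$ we have $\gamma+t/\rho\le2c<L$. The cap is therefore inactive, and $s_\rho'(t)=1/(\gamma+t/\rho)\ge1/(2c)$. So $\varphi_\rho^*$ is $1/(2c)$-strongly convex on the ball of radius $\|y\|+c\rho$ about the origin.

The segment from $y$ to $y'$ stays in this ball for a length of at least $\lambda=\min\{\|y'-y\|,c\rho\}$. Along the whole segment, the directional derivative of the convex function $f_k^*+\varphi_\rho^*$ thus increases by at least $\lambda/(2c)$. By (5), $\lambda\le2c\|x'-x\|$. If $\|x'-x\|<\rho/2$, this forces $\lambda=\|y'-y\|$. The boundary case follows by continuity.

The second claim follows from $\|y'-y\|\le c\rho$, and the third by integration. ■

### B. The Gap Function

The next quantities are used only in the analysis. Fix the samples, and put $\bar g=\nabla f(w^*)$ and $g_k=\nabla f_k(w^*)-\bar g$, so that $\sum_kp_kg_k=0$. Define

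$$H_k(z)=f_k(z)-\langle g_k,z\rangle+f_k^*(g_k),$$
$$G_k^\rho(x)=\psi_k^\rho(x)-\langle g_k,x\rangle+f_k^*(g_k)+\varphi_\rho^*(g_k).$$

Both have minimum zero, by the definition of the conjugate. The average $G^\rho=\sum_kp_kG_k^\rho$ differs from $\sum_kp_k\psi_k^\rho$ by a constant. It is therefore nonnegative, $L$-smooth, and $2\mu$-strongly convex, with gradient $\sum_kp_ky_k$. Finally, let

$$\Lambda=\gamma+\sum_kp_k\min\Big\{L,\frac{\|g_k\|}r\Big\}+\frac{\|\bar g\|^2}{\gamma r^2},\qquad A=\ell^2\Lambda.$$

*Lemma 2 (Bias):* For $\rho\ge\rho_{\min}$, we have $G^\rho(w^*)\le A\rho^2$. Moreover, the minimizer $\bar x$ of $G^{\rho_{\min}}$ satisfies

$$f(\bar x)-\min f\le3\varepsilon+2\|\bar g\|^2/\gamma.$$

*Proof:* By (4),

$$G_k^\rho(x)=\min_{\|d\|\le\ell\rho}\Big\{H_k(x-d)+\big[\varphi_\rho(d)-\langle g_k,d\rangle+\varphi_\rho^*(g_k)\big]\Big\}. \tag{6}$$

The bracket is nonnegative. It is at most $\ell\rho\|g_k\|$ at $d=0$, and it vanishes at $d=\nabla\varphi_\rho^*(g_k)$. Since $\nabla H_k(w^*)=\bar g$, strong convexity gives $H_k(w^*)\le\|\bar g\|^2/(2\gamma)$. These two choices of $d$, together with (3), yield

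$$G_k^\rho(w^*)\le\|\bar g\|^2/\gamma+\min\{\ell\rho\|g_k\|,\ L\ell^2\rho^2\}.$$

Averaging and using $\ell\rho\ge r$ proves the first claim. It also gives $G^{\rho_{\min}}(\bar x)\le\varepsilon+\|\bar g\|^2/\gamma$.

The function $\sum_kp_kH_k$ is nonnegative and differs from $f$ by a constant. Hence (3) and (6) give

$$f(\bar x)-\min f\le\sum_kp_kH_k(\bar x)\le2G^{\rho_{\min}}(\bar x)+Lr^2,$$

which proves the second claim. ■

*Lemma 3 (The Gap Controls the Curvature):* For $\rho\ge\rho_{\min}$ and every $x$,

$$\rho\sum_kp_k\|y_k(x)-g_k\|\le4G^\rho(x)+A\rho^2,\qquad m(x)\le2A+4G^\rho(x)/\rho^2.$$

*Proof:* Let $\Delta_k=\|y_k(x)-g_k\|$ and $a_k=\min\{L,\gamma+\|g_k\|/\rho\}$. Then $m_k(x)\le a_k+\Delta_k/\rho$ and $\sum_kp_ka_k\le\ell\Lambda\le A$. Move a distance $\rho/2$ from $x$ against $\nabla G_k^\rho(x)=y_k(x)-g_k$. By Lemma 1,

$$0\le G_k^\rho(x)-\frac{\rho\Delta_k}2+\frac{m_k(x)\rho^2}4\le G_k^\rho(x)-\frac{\rho\Delta_k}4+\frac{a_k\rho^2}4.$$

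Averaging gives the first claim. The bound on $m_k(x)$ then gives the second. ■

*Lemma 4 (Shrinking the Scale):* If $\rho_{\min}\le\rho'\le\rho\le(1+\beta/\ell)\rho'$, then

$$(1-4\beta)G^{\rho'}(x)\le G^\rho(x)+\beta A\rho'^2.$$

*Proof:* For fixed $t$, $s_\rho(t)$ is nondecreasing in $\rho$, while $s_\rho(t)/\rho$ is nonincreasing and at most $\ell$. Hence

$$0\le s_\rho(t)-s_{\rho'}(t)\le\ell(\rho-\rho')\le\beta\rho',$$

so $\chi=\varphi_\rho^*-\varphi_{\rho'}^*$ is $\beta\rho'$-Lipschitz.

Insert $y_k'=\nabla\psi_k^{\rho'}(x)$ into $\psi_k^\rho(x)=\max_y\{\langle y,x\rangle-f_k^*(y)-\varphi_\rho^*(y)\}$. This gives $\psi_k^\rho(x)\ge\psi_k^{\rho'}(x)-\chi(y_k')$. Therefore

$$G_k^{\rho'}(x)-G_k^\rho(x)\le\chi(y_k')-\chi(g_k)\le\beta\rho'\|y_k'-g_k\|.$$

Average over $k$ and apply Lemma 3 at scale $\rho'$. ■

## V. FedCLU: Proposed Algorithm for an Unknown Profile

The server runs an accelerated method on $\sum_kp_k\psi_k^\rho$ while slowly decreasing $\rho$. It keeps a curvature estimate $M$, which it doubles whenever the returned gradients fail a test.

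---

**Algorithm 1** FedCLU

**Input:** $w_0,D,\varepsilon,L,\gamma$. Set $u=v=w_0$, $M=\gamma$, and $\tau=\sqrt\kappa D$.

**While** $\tau>\rho_{\min}/2$, run one round:

1. **Server:** set $\rho=\max\{\tau,\rho_{\min}\}$, $\theta=\sqrt{\mu/M}$, and $x=(u+\theta v)/(1+\theta)$. Send $(x,\rho)$.
2. **Each client $k$ in parallel:** start from $z=x$ and repeat $E=\lceil\kappa\ln(8\kappa^2\ell)\rceil$ times
$$z\leftarrow\arg\min_{z'}\Big\{\langle\nabla f_k(z),z'\rangle+\tfrac L2\|z'-z\|^2+\varphi_\rho(x-z')\Big\}.$$
Return $\hat y_k=\nabla f_k(z)$.
3. **Server:** compute $\hat y=\sum_kp_k\hat y_k$ and $\hat m=\sum_kp_k\min\{L,\gamma+\|\hat y_k\|/\rho\}$.
4. If $M\ge\min\{2L,\ 8\hat m+2\|\hat y\|/\rho\}$, **accept** the round:
$$u\leftarrow x-\frac{\hat y}M,\qquad v\leftarrow(1-\theta)v+\theta\Big(x-\frac{\hat y}\mu\Big),\qquad\tau\leftarrow\frac\tau{1+\theta/(12\ell)}.$$
Otherwise **reject** it and set $M\leftarrow2M$.

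**Output:** $\hat w=u$.

---

Since $\varphi_\rho$ is radial, a local step costs one gradient and one scalar equation. The step is a $(1-1/\kappa)$-contraction with fixed point $z_k(x)$, and $\|x-z_k(x)\|\le\ell\rho$. Hence

$$\|\hat y_k-y_k(x)\|\le L\ell\rho e^{-E/\kappa}\le\delta:=\frac{\gamma\rho}{8\kappa}. \tag{7}$$

We always have $\gamma\le M<4L$. Thus $1/(4\sqrt\kappa)\le\theta\le1/2$, and $\delta^2/\mu\le\theta\mu\rho^2$.

## VI. Convergence Analysis

Lemmas 5–8 hold for every realization of the samples. We write $G=G^\rho$ when the scale is clear.

*Lemma 5 (One-Round Recursion):* Suppose an accepted round produces $u^+,v^+$. Then, for every $w$,

$$G(u^+)+\tfrac\mu2\|v^+-w\|^2\le(1-\theta)\Big[G(u)+\tfrac\mu2\|v-w\|^2\Big]+\theta G(w)+\theta\mu\rho^2.$$

*Proof:* If $M<2L$, acceptance gives $\|u^+-x\|\le\rho/2$ and $m(x)\le\hat m+\gamma\le2\hat m\le M/4$, so Lemma 1 applies. If $M\ge2L$, we use $L$-smoothness instead. In both cases,

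$$G(u^+)\le G(x)-\frac{\|\hat y\|^2}M+\frac{\delta\|\hat y\|}M+\frac{\|\hat y\|^2}{4M}\le G(x)-\frac{\|\hat y\|^2}{2M}+\frac{\delta^2}M. \tag{8}$$

Next, expand the square and use $\theta(v-x)=x-u$, $\theta^2=\mu/M$, and the convexity of $\|\cdot\|^2$:

$$\begin{aligned}\tfrac\mu2\|v^+-w\|^2\le{}&(1-\theta)\tfrac\mu2\|v-w\|^2+\theta\tfrac\mu2\|x-w\|^2\\&+\langle\hat y,(1-\theta)(u-x)+\theta(w-x)\rangle+\frac{\|\hat y\|^2}{2M}.\end{aligned} \tag{9}$$

By $2\mu$-strong convexity, (7), and Young's inequality, every $z$ satisfies

$$G(x)+\langle\hat y,z-x\rangle+\tfrac\mu2\|z-x\|^2\le G(z)+\frac{\delta^2}{2\mu}.$$

Add (8) and (9), and apply the last inequality at $z=u$ and $z=w$ with weights $1-\theta$ and $\theta$. The total error is $\delta^2/M+\delta^2/(2\mu)\le\theta\mu\rho^2$. ■

*Lemma 6 (Invariant):* At the start of every round,

$$V:=G^\rho(u)+\tfrac\mu2\|v-w^*\|^2\le4A\rho^2.$$

*Proof:* Initially $\rho=\sqrt\kappa D$, so $LD^2=\gamma\rho^2\le A\rho^2$. By (3) and Lemma 2, $V\le2A\rho^2+\frac98LD^2\le4A\rho^2$.

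A rejected round changes neither $V$ nor $\rho$. For an accepted round, put $\beta=\theta/12$. Lemmas 2 and 5, with $\mu\le A/4$, bound the new potential at the old scale by

$$(4-11\theta/4)A\rho^2=(4-33\beta)A\rho^2.$$

The new scale $\rho'$ meets the hypothesis of Lemma 4, and $\rho^2\le(1+3\beta)\rho'^2$. The potential $V'$ at the new scale therefore satisfies

$$(1-4\beta)V'\le\big[(4-33\beta)(1+3\beta)+\beta\big]A\rho'^2\le4(1-4\beta)A\rho'^2.\qquad■$$

*Lemma 7 (Bounding the Curvature Estimate):* We always have $M\le736A$.

*Proof:* Since $M$ starts at $\gamma\le A$, it suffices to show that every round with $M\ge368A$ is accepted.

Strong convexity at the midpoint of $u$ and $w^*$, with $G\ge0$, gives $\frac\mu2\|u-w^*\|^2\le G(u)+G(w^*)$. Hence $\frac\mu2\|u-v\|^2\le2(V+G(w^*))\le10A\rho^2$, and

$$\|x-u\|^2\le\theta^2\|u-v\|^2\le20A\rho^2/M\le\rho^2/4.$$

Lemmas 3 and 6 give $m(u)\le18A$ and $\|\nabla G(u)\|\le17A\rho$. By Lemma 1, $m(x)\le36A$ and $\|\nabla G(x)\|\le35A\rho$. By (7), $\hat m\le37A$ and $\|\hat y\|\le36A\rho$. Thus $8\hat m+2\|\hat y\|/\rho\le368A$. ■

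*Lemma 8 (Accuracy of the Output):* $L\|\hat w-\bar x\|^2\le2\varepsilon+\|\bar g\|^2/\gamma$.

*Proof:* Consider the rounds that start with $\tau\le\rho_{\min}$, in which $\rho=\rho_{\min}$. The first has $\tau\ge\frac{24}{25}\rho_{\min}$. The accepted ones therefore satisfy $\sum\theta\ge12\ell\ln\frac{48}{25}\ge7\ell$, so $\prod(1-\theta)\le1/(1000\kappa)$.

Let $W=G(u)-G(\bar x)+\frac\mu2\|v-\bar x\|^2$. Since $\mu\|\bar x-w^*\|^2\le G(w^*)\le A\rho^2$, at the start of these rounds

$$W\le2V+A\rho^2\le9\Lambda r^2.$$

Lemma 5 with $w=\bar x$ gives $W^+\le(1-\theta)W+\theta\mu\rho^2$. At termination,

$$\mu\|\hat w-\bar x\|^2\le W\le\frac{9\Lambda r^2}{1000\kappa}+\mu r^2.$$

Multiply by $4\kappa$ and use $\Lambda r^2\le2\varepsilon+\|\bar g\|^2/\gamma$. ■

It remains to pass from the sampled objective to $F$.

*Lemma 9 (Generalization):* If $B\ge8\kappa$, or if the problem is noiseless, then $\mathbb E[F(\bar x)-F(w^*)]\le21(\varepsilon+\nu)$.

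*Proof:* The noiseless case follows from Lemma 2. In general, let

$$\mathcal D(x,\xi)=F(x,\xi)-F(w^*,\xi)-\langle\nabla F(w^*,\xi),x-w^*\rangle,$$

which is nonnegative and $L$-smooth in $x$. For client $k$, let $\xi$ be its first sample and $\xi'$ an independent copy. Put $P_k=\mathbb E\mathcal D(\bar x,\xi')$ and $Q_k=\mathbb E\mathcal D(\bar x,\xi)$, with weighted averages $P$ and $Q$. Then $P=\mathbb E[F(\bar x)-F(w^*)]$.

By symmetry of the samples, $Q=\mathbb Eq$, where

$$q=f(\bar x)-f(w^*)-\langle\bar g,\bar x-w^*\rangle\ge\tfrac\gamma2\|\bar x-w^*\|^2.$$

Lemma 2 and Young's inequality give $q\le3\varepsilon+3\|\bar g\|^2/\gamma+q/2$. Hence $Q\le6(\varepsilon+\nu)$, and $P\le\kappa Q$ is finite.

At scale $\rho_{\min}$, the point $(\bar x,z_1(\bar x),\dots,z_K(\bar x))$ minimizes $\sum_jp_j[f_j(z_j)+\varphi_{\rho_{\min}}(x-z_j)]$. This objective is $\gamma$-strongly convex in the norm whose square is $\sum_jp_j(\|z_j\|^2+\|x-z_j\|^2)$. That square is at least $\|x\|^2/2$ and at least $p_k\|z_k\|^2$.

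Now replace $\xi$ by $\xi'$. Let $\bar x'$ be the new value of $\bar x$, and let $S$ be the distance between the two joint minimizers in this norm. At the old minimizer, the new objective has a subgradient equal to $p_kh/B$ in block $z_k$ and zero elsewhere, where

$$h=\nabla F(z_k(\bar x),\xi')-\nabla F(z_k(\bar x),\xi).$$

Strong monotonicity gives $\gamma S^2\le\sqrt{p_k}\|h\|S/B$. Thus

$$\|\bar x-\bar x'\|^2\le\frac{2p_k\|h\|^2}{\gamma^2B^2}.$$

Since $\|z_k(\bar x)-\bar x\|\le r$,

$$\|h\|\le\|\nabla F(w^*,\xi')-\nabla F(w^*,\xi)\|+\|\nabla\mathcal D(\bar x,\xi')\|+\|\nabla\mathcal D(\bar x,\xi)\|+2Lr.$$

By (3), $\mathbb E\|h\|^2\le8[\sigma_k^2+L(P_k+Q_k+2\varepsilon)]$.

Exchanging $\xi$ and $\xi'$ shows that $\mathbb E\mathcal D(\bar x',\xi')=Q_k$. So (3) also gives $P_k\le2Q_k+L\,\mathbb E\|\bar x-\bar x'\|^2$. Averaging and using $B\ge8\kappa$, we obtain

$$P\le2Q+2\nu+\tfrac14(P+Q+2\varepsilon).$$

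With $Q\le6(\varepsilon+\nu)$, this yields $P\le21(\varepsilon+\nu)$. ■

***Theorem 1:*** Suppose Assumptions 1 and 2 hold and $0<\varepsilon\le LD^2$. Let $B\ge8\kappa$, or let the problem be noiseless. Then FedCLU satisfies

$$\mathbb E[F(\hat w)-F(w^*)]\le44(\varepsilon+\nu).$$

For a universal constant $C$, its number of rounds $R$ satisfies

$$\mathbb E[R]\le C\,\ell^2\sqrt{\kappa_\varepsilon}\,\ln\frac{4\kappa LD^2}\varepsilon.$$

In addition, $R\le C\ell\sqrt\kappa\ln(4\kappa LD^2/\varepsilon)$ always. In the noiseless case, the run is deterministic.

*Proof:* By (3),

$$F(\hat w)-F(w^*)\le2[F(\bar x)-F(w^*)]+L\|\hat w-\bar x\|^2.$$

Lemmas 8 and 9 now give the error bound.

At most $\log_2(4\kappa)\le2\ell$ rounds are rejected. By Lemma 7 and $M<4L$, every round has

$$1/\theta\le\min\big\{4\sqrt\kappa,\ 55\ell\sqrt{\Lambda/\gamma}\big\}.$$

An accepted round lowers $\ln\tau$ by at least $\theta/(13\ell)$. The total decrease required is $\ln(2\ell\sqrt\kappa D/r)\le\ln(4\kappa LD^2/\varepsilon)$. Hence

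$$R=O\Big(\ell\min\big\{\sqrt\kappa,\ \ell\sqrt{\Lambda/\gamma}\big\}\ln\frac{4\kappa LD^2}\varepsilon\Big).$$

Finally, $\|g_k\|\le\|\nabla f_k(w^*)\|+\|\bar g\|$ and $\|\bar g\|/r\le\gamma+\|\bar g\|^2/(\gamma r^2)$. By concavity of the minimum,

$$\mathbb E\Lambda\le2\gamma+\sum_kp_k\min\{L,\zeta_k/r\}+2\nu/r^2\le2\gamma\kappa_\varepsilon.$$

Jensen's inequality completes the proof. ■

*Corollary 1:* Let $p_k=1/K$ and $B=\lceil\max\{8\kappa,\sigma_{opt}^2/(\gamma K\varepsilon)\}\rceil$. Then $\nu\le\varepsilon$, so the expected error is at most $88\varepsilon$. Each client uses $B$ samples and $R(E+1)B=\tilde O(\kappa^{3/2}B)$ sample gradients.

For a fixed problem, this means $O(\ln(1/\varepsilon))$ rounds and $\tilde O(1/\varepsilon)$ gradients. Corollary 2 of [1] requires order $1/\varepsilon^2$ gradients.

## VII. Detailed Analysis of the Effective Condition Number

### A. The Optimality of FedCLU

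Fix $L$, $\gamma$, $B$, the weights, and numbers $D,\zeta_1,\dots,\zeta_K,\nu$. Take $w_0=0$. Let $\mathcal P$ contain all problems, in any dimension, that satisfy Assumptions 1 and 2 and whose corresponding quantities are at most these numbers. Put

$$c_k=\min\{L,\zeta_k/r\},\qquad\bar c=\sum_kp_kc_k,\qquad D_0=\min\{D,\ \min_k\zeta_k/\gamma\}.$$

Call the profile *balanced* if the clients can be split into two groups, each carrying at least a quarter of $\sum_kp_k$ and a quarter of $\bar c$.

With $K\ge2$ equal weights, the profile of every noiseless problem is balanced. To see this, sort the $\zeta_k$ in decreasing order. The gradients sum to zero, so $\zeta_1\le\sum_{k\ge2}\zeta_k$, and hence $c_1\le\sum_{k\ge2}c_k$. Splitting the clients by parity then works.

We allow any randomized algorithm of the following kind. In each round, every client adaptively queries values and gradients of its own sample losses, and afterwards all information is shared. The number of queries, and the norms of queries and output, obey arbitrary bounds that do not depend on the dimension. The algorithm may know the profile.

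***Theorem 2:*** Let $\kappa\ge2$, let the profile be balanced, and suppose

$$R+1\le\frac1{60}\min\Big\{\sqrt{\kappa_\varepsilon-1},\ D_0\sqrt{L/\varepsilon}\Big\}.$$

For every $R$-round algorithm, there is a problem in $\mathcal P$ on which its error exceeds $2\varepsilon$ with probability at least $1/2$.

*Proof:* Put $n=R+1$ and $N=2n$. Then $30rN\le D_0$. Since $\kappa_\varepsilon-1=\bar c/\gamma+\nu/(\gamma r^2)\ge900N^2$, one of the following holds:

$$\text{(I)}\ \ \bar c\ge450\gamma N^2,\qquad\text{(II)}\ \ \nu\ge450\gamma r^2N^2.$$

*Construction.* Let $e_1,\dots,e_N$ be a uniformly random orthonormal family in $\mathbb R^d$, and let $e_0=0$. Set

$$b=\frac{16r}{\sqrt N},\qquad w^*=b\sum_{i=1}^N(N-i)e_i,\qquad t_i=\gamma b\sum_{j=i}^N(N-j)\le\frac{\gamma bN^2}2.$$

Then $\|w^*\|\le10rN\le D_0/3$. Define links $q_1(w)=Nb-\langle e_1,w\rangle$ and $q_i(w)=\langle e_{i-1}-e_i,w\rangle$ for $2\le i\le N$. Each satisfies $q_i(w^*)=b$.

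Let $I_k$ be the odd indices for clients of the first group, and the even indices for the second. In case (I), let $\omega_k=c_k/\sum_jp_jc_j$, summing over the group of $k$. Thus $\omega_k\le4c_k/\bar c$. In case (II), let $\omega_k=0$. Define

$$h_k(w)=\frac\gamma2\|w\|^2+\frac L8\sum_{i\in I_k}\big(q_i(w)-b_{k,i}\big)_+^2,\qquad b_{k,i}=b-\frac{4\omega_kt_i}L.$$

We have $b/2\le b_{k,i}\le b$, because $4\omega_kt_i/L\le8\gamma N^2b/\bar c$ in case (I). The links of one client have orthogonal gradients of squared norm at most $2$. So $h_k$ is $\gamma$-strongly convex and $(\gamma+L/2)$-smooth, and Assumption 1 holds. Also,

$$\nabla h_k(w^*)=\gamma w^*+\omega_k\sum_{i\in I_k}t_i(e_{i-1}-e_i).$$

In case (I), take the noiseless problem $F_k=h_k$. The weighted sum of these gradients is $\gamma w^*+\sum_it_i(e_{i-1}-e_i)=0$, so $w^*$ is optimal. Moreover,

$$\|\nabla h_k(w^*)\|\le\frac{\zeta_k}3+\frac{32\gamma N^2rc_k}{\bar c}\le\zeta_k.$$

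In case (II), give client $k$ the loss $h_k(w)-\gamma\xi\langle w^*,w\rangle/\pi_k$, where $\xi$ is Bernoulli with mean $\pi_k=p_k/(4B)$. Then $\nabla F_k(w^*)=0$ and $\mathbb E\|\nabla f_k(w^*)\|\le2\gamma\|w^*\|\le\zeta_k$. Since $\sigma_k^2\le\gamma^2\|w^*\|^2/\pi_k$, the noise level is at most $4\gamma\|w^*\|^2\le\nu$. All samples are zero with probability at least $3/4$.

In both cases, the problem lies in $\mathcal P$.

*One link per round.* Consider an idealized run in which round $t$ answers the queries of client $k$ using $h_k$ with all links $i>t$ deleted. Put $j=t$ if $t\in I_k$, and $j=t-1$ otherwise. The queries of client $k$ in that round depend only on the algorithm's random seed and $e_1,\dots,e_j$. Its deleted links involve only vectors $e_i$ with $i>j$.

Given the seed and $e_1,\dots,e_j$, each such $e_i$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. If $\Gamma$ bounds the query norms, then each of these queries $w$ satisfies

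$$\Pr\big(|\langle e_i,w\rangle|>b/4\big)\le\frac{16\Gamma^2}{b^2(d-N)}.$$

The same bound holds for $e_n$ and the output, which depends only on the seed and $e_1,\dots,e_R$. For large $d$, all these inner products are at most $b/4$ in absolute value with probability at least $3/4$.

On this event, every deleted link has $q_i(w)\le b/2\le b_{k,i}$, so it contributes neither value nor gradient. In case (II), intersect with the event that all samples are zero. By induction over the queries, the real run then equals the idealized run. Hence $|\langle e_n,\hat w\rangle|\le b/4$ with probability at least $1/2$.

*The error.* On that event,

$$\sum_{i\le n}(q_i(\hat w)-b)=nb-\langle e_n,\hat w\rangle\ge3nb/4.$$

The gap $F(\hat w)-F(w^*)$ equals the Bregman divergence of $F$ at $w^*$. Each link is held by clients of total weight at least $1/4$, and $b_{k,i}\le b$. By the Cauchy–Schwarz inequality,

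$$F(\hat w)-F(w^*)\ge\frac L{32}\sum_{i\le n}(q_i(\hat w)-b)_+^2\ge\frac L{32}\cdot\frac{9nb^2}{16}=\frac94\varepsilon.$$

Averaging over $e_1,\dots,e_N$ gives a fixed problem with the stated property. ■

*Corollary 2:* Let $\kappa\ge2$. For noiseless problems with a given balanced profile, the optimal number of rounds $R\ge1$ for error $\varepsilon$ is

$$\min\Big\{\sqrt{\kappa_\varepsilon},\ 1+D_0\sqrt{L/\varepsilon}\Big\},$$

up to a factor $O(\ell^2\ln(4\kappa LD^2/\varepsilon))$.

*Proof:* The lower bound is Theorem 2 with $\nu=0$. Theorem 1, run with target $\varepsilon/44$, attains the first term. For the second, the minimizer of $F_k$ is within $\zeta_k/\gamma$ of $w^*$, so one round provides a point $x_0$ within $D_0+r$ of $w^*$. Nesterov's method then has error $O(L\|x_0-w^*\|^2/R^2)$ after $R$ rounds [24]. ■

The noise term in (2) is also necessary. Suppose $\nu\le\varepsilon$ and $D_0/r\ge\sqrt{\kappa_\varepsilon}$. Abort FedCLU if its round count or query norms exceed a large multiple of their expected bounds, the latter being dimension-free by Lemma 6. By Markov's inequality, it still has error $O(\varepsilon)$ with probability at least $3/4$. It therefore matches Theorem 2 up to logarithmic factors.

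### B. The Necessity of Changing the Algorithm

When clients have no sampling noise, FedGSNR gives client $k$ a total of $E_{const}n_k$ gradient steps, where

$$n_k=\max\{0,\ \langle\nabla F_k,\nabla F\rangle/\|\nabla F_k\|^2\}.$$

It then averages the models of the clients with $n_k>0$. The counter $T$ in (1) pads each round to the largest step count [1, Eq. (16)].

*Proposition 1:* Inequality (1) can fail under Assumptions 1 and 2, whether step counts are rounded up or down.

*Proof:* Let $E_{const}=200$ and $B=1$. Take $F_k(w)=\frac12\|w-o_k\|^2$ with $o_1=(0,20)$, $o_2=(0,-20)$, and $o_3=0$. Let $p_3=1/200$, $p_1=p_2$, and $w_0=(1,0)$. Then $w^*=0$.

At a point $(a,0)$ with $0<a\le1$, we have $n_3=1$ and $n_1=n_2=a^2/(a^2+400)$. Client 3 takes 200 steps, and the other two take the same number of steps, at most one. The average stays on the first axis, and $a$ falls by at most $2\eta$ per round.

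Run $R$ rounds with $\eta=1/(4R)$, so that $\eta T=50$. Every averaged iterate has $a\ge1/2$, and hence the error is at least $1/8$. As $R\to\infty$, the right side of (1) tends to $8/150<1/8$. ■

The gap in the original proof is in Lemma 9 of [1], which lets every client step at every iteration although some are idle.

### C. Parameter Analysis of FedCLU

Consider a noiseless problem with equal weights and $D\ge\sqrt{\varepsilon/\gamma}$. Let a fraction $\kappa^{-1/2}$ of the clients have $\zeta_k\ge\sqrt{\kappa L\varepsilon}$, however large, and let the others have $\zeta_k=\sqrt{\gamma\varepsilon}$. Then $\kappa_\varepsilon\le1+2\sqrt\kappa$, so FedCLU needs $\tilde O(\kappa^{1/4})$ rounds.

Here $\sigma_{opt}\ge\sqrt{L\varepsilon}$. Theorem 2, applied to the constant profile $\zeta_k=\sigma_{opt}$, shows that every guarantee depending on heterogeneity only through $\sigma_{opt}$ must allow $\Omega(\sqrt\kappa)$ rounds. The same holds for the unclipped mean $\sum_kp_k\zeta_k$. The warm-start term in Corollary 2 is also of order $\sqrt\kappa$ on this profile. The improvement therefore cannot come from a sharper analysis in any one of these quantities.

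The result has limits. The upper and lower bounds differ by logarithmic factors. With noise, we prove no matching upper bound when the term $D_0/r$ is the smaller one. FedCLU also reuses its samples, so it may compute more gradients than accelerated minibatch SGD. We claim near-optimality for rounds only, and we report no experiments.

## VIII. Conclusion

We studied gradient-dependent local training under the assumptions of the FedGSNR convergence theorem. With clipped logarithmic updates, the number of rounds is governed by a clipped first moment of the client gradients at the optimum, which the algorithm does not need to know. A lower bound for each balanced profile shows that this dependence is optimal up to logarithmic factors, unless a good starting point is already available. Removing those factors and allowing partial participation remain open.

## References

[1] Q. Tan, Y. Zhao, Q. Li, and K. Xu, "Expediting federated learning on non-IID data by maximizing communication channel utilization," *IEEE Trans. Netw.*, 2025, doi: 10.1109/TON.2025.3565822.

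[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] A. Khaled, K. Mishchenko, and P. Richtárik, "Tighter theory for local SGD on identical and heterogeneous data," in *Proc. AISTATS*, 2020.

[4] A. Koloskova et al., "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

[5] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," in *Proc. NeurIPS*, 2020.

[6] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," in *Proc. ICML*, 2022.

[7] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[8] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," in *Proc. COLT*, 2024.

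[9] C. Hou, K. K. Thekumparampil, G. Fanti, and S. Oh, "FedChain: Chained algorithms for near-optimal communication cost in federated learning," in *Proc. ICLR*, 2022.

[10] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," 2026, *arXiv:2607.14731*.

[11] Z. Tovmasyan et al., "SCAFFOLD under Hessian similarity: Sharp convergence rates," 2026, *arXiv:2610.35663*.

[12] T. Li et al., "Federated optimization in heterogeneous networks," in *Proc. MLSys*, 2020.

[13] H. Li, K. Acharya, and P. Richtárik, "The power of extrapolation in federated learning," 2024, *arXiv:2405.13766*.

[14] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," in *Proc. AISTATS*, 2021.

[15] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," 2026, *arXiv:2611.24057*.

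[16] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, "The minimax complexity of federated optimization under interpolation: The role of oracle models," 2026, *arXiv:2610.38354*.

[17] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.

[18] Q. Tran-Dinh, "Adaptive smoothing algorithms for nonsmooth composite convex minimization," *Comput. Optim. Appl.*, vol. 66, 2017.

[19] E. Laude and P. Patrinos, "Anisotropic proximal gradient," 2022, *arXiv:2210.15531*.

[20] K. Oikonomidis, J. Quan, E. Laude, and P. Patrinos, "Nonlinearly preconditioned gradient methods under generalized smoothness," in *Proc. ICML*, 2025.

[21] J. Zhang, T. He, S. Sra, and A. Jadbabaie, "Why gradient clipping accelerates training: A theoretical justification for adaptivity," in *Proc. ICLR*, 2020.

[22] H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie, "Convex and non-convex optimization under generalized smoothness," in *Proc. NeurIPS*, 2023.

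[23] A. Lobanov, "A few accelerated algorithms for convex optimization under $(H_0,H_1)$-smoothness," 2026, *arXiv:2608.04884*.

[24] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[25] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *J. Mach. Learn. Res.*, vol. 11, 2010.

[26] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[27] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.
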